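# The Price of Monotone Privacy Schedules in High-Dimensional Networked Federated Learning for Nonsmooth Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private networked learning algorithms often let the per-iteration privacy budget grow geometrically. This paper asks what error the best algorithm can reach once the budget schedule is fixed. We consider convex Lipschitz losses under dynamic zero-concentrated differential privacy (zCDP), with a common schedule for all clients and no limit on computation or message length. To each schedule we attach an integer $h$ that measures how widely its budget is spread in time. Error $O(1/h)$ is always attainable. We prove a matching lower bound for monotone and, more generally, unimodal schedules. It requires dimension $\Omega(h^3)$ times a logarithm of the dimension and budget, $\Omega(h)$ records per client, and two constant fractions of the clients lying a constant fraction of the diameter apart. Under these conditions, a geometric schedule of fixed ratio needs a total budget exponential in $1/\alpha$ to reach error $\alpha$, while a quadratic budget suffices for a uniform schedule. Moreover, monotone order is, up to a constant, the worst order in which to spend given budgets. On the complete graph, we construct budgets whose optimal error is $\Theta(1/h)$ when sorted and $O(h^{-5/4})$ when interleaved.

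**Keywords:** Federated Learning, Dynamic Differential Privacy, Nonsmooth Optimization, Lower Bounds.

## 1. Introduction

In networked federated learning, clients fit a common model by exchanging messages with their neighbors. Under zCDP [2], the privacy costs of successive messages add up, so a total budget must be divided among the iterations. Dynamic privacy [3] makes this division explicit.

Gauthier, Gratton, Venkategowda and Werner [1] use dynamic zCDP in zCDP-NFL, a linearized ADMM for nonsmooth convex objectives. Their budget grows by a factor $1/\tau$ per iteration. They state an $O(1/n)$ convergence rate and a privacy accuracy trade-off. We ask how far any algorithm could improve on these under the same schedule, and how much is lost through the schedule itself.

Related work falls into two groups. The first designs schedules for particular gradient methods [4–7]. For example, growing budgets improve the error bound of gradient descent on smooth Polyak–Łojasiewicz objectives [5]. Such results do not limit other algorithms.

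The second group proves lower bounds. The statistical bounds of [8, 9] depend only on the total budget. The round bounds of [11, 12] restrict how the iterates are formed, and the bounds of [13, 14] restrict access to the losses to an oracle. Dagan and Feldman [15] treat unrestricted locally private protocols with one round. They leave several rounds open, as do Gao et al. [10] for federated learning. We know of no published lower bound for unrestricted nonsmooth optimization that depends on the schedule.

This paper determines the optimal error of every unimodal schedule up to a constant factor. The lower bound needs high dimension, enough records, and a network such as a path, ring, square grid or complete graph (Assumptions 2 and 3). For the schedule of [1], the optimal error after $T$ rounds on a network of diameter $D$ is then of order
$$
\min\Big\{1,\ \frac DT+\frac1{\sqrt B}+\frac{\theta}{\ln(e+\theta^2B)}\Big\},\qquad \theta=D\ln\frac1\tau, \tag{1}
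$$
where $B$ is the normalized total budget. The first term rules out a rate faster than $1/n$, and the second is the usual cost of privacy. The third is caused by the schedule and decays only logarithmically in the budget. We also show that reordering a schedule can reduce the optimal error polynomially.

The lower bound combines the chain objective of [11], pointer chasing [16] (used for local privacy in [17]), and the dilution of informative records [8]. The new ingredient is a convex chain with two diluted ends, each hiding a number of bits proportional to the dimension. One end is too expensive to learn before the high-budget rounds, and the other is too expensive to learn after them. The upper bounds use smoothing and stochastic acceleration [18], as in [9, 10]. The interleaved method adds anchored gradients [19], noise scaled to gradient differences [20], and an accelerated proximal outer loop [21].

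Section 2 gives the model and the algorithm. Section 3 bounds what private messages can reveal, and Section 4 derives the optimal error. Section 5 presents the interleaved example.

*Mathematical notations:* $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and $x_+=\max\{x,0\}$. We write $\mathsf R_a$, $\mathsf{KL}$, $\mathsf{TV}$ and $\mathsf I$ for Rényi divergence of order $a$, relative entropy, total variation and mutual information. Logarithms are natural.

## 2. Private Networked Learning under a Budget Schedule

### 2.1. Distributed Empirical Risk Minimization

There are $K\ge2$ clients on a connected undirected graph of diameter $D$. Client $k$ has a data set $\mathcal D_k$ of $M$ records. We identify each record with its loss function $\ell_{k,i}$.

**Assumption 1.** *The records range over all convex 1-Lipschitz functions on $\mathbb R^P$.*

This assumption holds throughout. The clients minimize
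$$
F(\mathbf w)=\frac1{KM}\sum_{k=1}^K\sum_{i=1}^M\ell_{k,i}(\mathbf w)
$$
over the unit ball $\mathcal W$. Let $\mathbf w^*$ be a minimizer.

### 2.2. Privacy Preservation

In each round $n\in[T]$, every client sends a message to its neighbors. The law of the message is an arbitrary function of the client's data and of its *view*, which consists of the messages it has already sent or received. Let $\Pi_t$ denote all messages of rounds $1,\dots,t$. The output $\hat{\mathbf w}\in\mathcal W$ is any randomized function of $\Pi_T$.

**Definition I.** *A protocol satisfies dynamic zCDP with schedule $(\varphi_1,\dots,\varphi_T)$ if, for every client, round $n$ and view, the laws $Q,Q'$ of the message under two data sets differing in one record satisfy $\mathsf R_a(Q\|Q')\le a\varphi_n$ for all $a>1$.*

Public randomness is allowed if this holds for each of its values, and we condition on it in the lower bounds. Definition I is the guarantee of [1, Theorem I] with equal client budgets. There, $\varphi_{n+1}=\varphi_n/\tau$.

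We normalize the budgets as
$$
b_n=\frac{KM^2\varphi_n}{P},\qquad b(I)=\sum_{n\in I}b_n,\qquad B=b([T]).
$$
The optimal error of a schedule is
$$
\mathrm{Err}(b)=\inf_{\text{protocols}}\ \sup_{\text{data}}\ \mathbb E\big[F(\hat{\mathbf w})-F(\mathbf w^*)\big],
$$
where the infimum is over protocols satisfying Definition I.

**Definition II.** *Cut the rounds into consecutive blocks of $D$ rounds, the last possibly shorter. The index $h$ of the schedule is the least integer $m\ge1$ such that deleting at most $m$ blocks can leave a normalized budget of at most $m^2$.*

A schedule is *unimodal* if it is nondecreasing up to some round and nonincreasing afterwards. All monotone schedules are unimodal.

### 2.3. Approximate Objective

For $\beta>0$, replace each loss by the Moreau envelope
$$
f_{k,i}(\mathbf x)=\min_{\mathbf v}\Big\{\ell_{k,i}(\mathbf v)+\operatorname{dist}(\mathbf v,\mathcal W)+\frac\beta2\|\mathbf v-\mathbf x\|^2\Big\}.
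$$
It is convex and 2-Lipschitz, has a $\beta$-Lipschitz gradient, and lies at most $2/\beta$ below $\ell_{k,i}+\operatorname{dist}(\cdot,\mathcal W)$. The average $f$ of the envelopes therefore satisfies
$$
F(\operatorname{proj}_{\mathcal W}\mathbf x)-F(\mathbf w^*)\le f(\mathbf x)-f(\mathbf w^*)+2/\beta. \tag{2}
$$
Both upper bounds use the following loop, with different private procedures STEP.

> **Algorithm 1** (parameters $\eta>0$ and $S$).
>
> **Initialization:** $\mathbf x_0=\mathbf q_0=\mathbf 0$.
>
> **For** $j=1,\dots,S$:
> 1. $\mathbf y_j=\big((j-1)\mathbf x_{j-1}+2\mathbf q_{j-1}\big)/(j+1)$.
> 2. $(\mathbf x_j,\mathbf g_j)=\mathrm{STEP}(\mathbf y_j)$.
> 3. $\mathbf q_j=\mathbf q_{j-1}-\eta j\,\mathbf g_j$.
>
> **Output:** $\operatorname{proj}_{\mathcal W}\mathbf x_S$.

## 3. Privacy Analysis

We use three facts from [2]:

- Adding Gaussian noise of variance $\Delta^2/(2\varphi)$ per coordinate to a vector of $l_2$-sensitivity $\Delta$ gives $\varphi$-zCDP.
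- Changing $r$ records in a $\varphi$-zCDP mechanism gives $\mathsf R_a\le ar^2\varphi$ and $\mathsf{KL}\le r^2\varphi$.
- These divergence bounds add under adaptive composition.

The first lemma gives the accuracy that a budget provides.

**Lemma I.** *Suppose all clients know a rule that assigns to each record a vector of norm at most $G$. In any set $I$ of rounds with $b(I)>0$, they can send messages satisfying Definition I that determine an unbiased estimate of the average vector with mean squared error $2G^2/b(I)$.*

*Proof.* A local average has sensitivity at most $2G/M$. In each round $n\in I$ with $\varphi_n>0$, every client releases it with noise variance $2G^2/(M^2\varphi_n)$. The mean over clients has mean squared error $2G^2/b_n$. Combine these means with weights $b_n/b(I)$. ∎

We next describe what the clients cannot learn. Let $\mathcal X_0,\mathcal X_1$ be sets of clients at graph distance $d\ge1$, and put $\mathcal X_j=\mathcal X_{j\bmod2}$. Draw independently and uniformly an index $p_0\in[N_0]$ and functions $p_j:[N_{j-1}]\to[N_j]$ for $1\le j\le L+1$. We call $p_0,\dots,p_{L+1}$ the *tables*. They define the *pointers*
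$$
z_0=p_0,\qquad z_j=p_j(z_{j-1}).
$$
Suppose the tables determine the data. Suppose also that $p_j$ affects only the clients of $\mathcal X_j$, each in at most $r_j$ fixed record positions.

**Lemma II.** *Suppose the rounds split into consecutive, possibly empty, intervals $I_0,J_1,I_1,\dots,J_{L+1},I_{L+1}$ with*
$$
|J_j|\le d,\qquad (r_j/M)^2\,P\,b(I_j)\le\tfrac1{16}\ln N_j. \tag{3}
$$
*Let $N=\min_jN_j$. Under Definition I, any list of at most $\sqrt{N_{L+1}}$ indices computed from $\Pi_T$ contains $z_{L+1}$ with probability at most*
$$
(L+2)\big(2+\sqrt{PB}\big)N^{-1/16}. \tag{4}
$$

*Proof.* See Appendix A.

Thus an interval $I_j$ may be long if its budget is small, and an interval $J_j$ may have a large budget if it is short.

## 4. Convergence Analysis

### 4.1. Convex Representation of the Pointers

Let $L\ge3$ be odd. Split $\mathbf w$ into parts $\mathbf w_0,\dots,\mathbf w_{L+1}$, ignoring unused coordinates. The two end parts have dimension $P_j=\lfloor P/3\rfloor$ and parameter $\mu_j=1/32$. The others have $P_j=\lfloor P/(3L)\rfloor$ and $\mu_j=1/(16L)$.

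In part $j$, fix $N_j=\lfloor\exp(P_j\mu_j^2/4)\rfloor$ unit vectors $\mathbf e_j(u)$ whose pairwise inner products lie in $[-\mu_j,\mu_j]$. They exist by a union bound, since two random normalized sign vectors violate the condition with probability at most $2\exp(-P_j\mu_j^2/2)$. Once $P/L^3$ exceeds an absolute constant, we have, for an absolute $c_1\in(0,1)$,
$$
\ln N_0=\ln N_{L+1}\ge c_1P,\qquad \ln N_j\ge c_1P/L^3\ \text{ for all }j. \tag{5}
$$

Put $\gamma_0=\gamma_L=\gamma_{L+1}=1/2$, and $\gamma_j=1/(2\sqrt L)$ otherwise. With $a_j(\mathbf w,u)=\langle\mathbf w_j,\mathbf e_j(u)\rangle/\gamma_j$, define the nonnegative convex functions
$$
\psi_0(\mathbf w)=\big(1-a_0(\mathbf w,p_0)\big)_+,
$$
$$
\psi_j(\mathbf w)=\max_{u\in[N_{j-1}]}\big(a_{j-1}(\mathbf w,u)-a_j(\mathbf w,p_j(u))-\mu_{j-1}-\mu_j\big)_+,\qquad 1\le j\le L+1.
$$
Each $\psi_j$ depends on the single table $p_j$.

**Lemma III.**

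*(a) All the $\psi_j$ vanish at a common point of $\mathcal W$.*

*(b) Each $\psi_j$ is $\sqrt{8L}$-Lipschitz, and $\psi_0+\psi_{L+1}$ is 4-Lipschitz. The sums $\psi_{\rm odd}$ and $\psi_{\rm even}$ of $\psi_j$ over the odd and the even $j\in[L]$ are $2L$-Lipschitz.*

*(c) For $\mathbf w\in\mathcal W$, the list $\Lambda(\mathbf w)=\{u:a_{L+1}(\mathbf w,u)>1/2\}$ has at most 32 elements. If it omits $z_{L+1}$, then $\sum_j\psi_j(\mathbf w)\ge1/4$.*

*Proof.* See Appendix B.

### 4.2. Lower Bound

**Assumption 2.** *For some $\nu>0$, there are two sets $\mathcal X_0,\mathcal X_1$, each of at least $\nu K$ clients, at distance at least $\nu D$.*

Complete graphs, stars, paths, rings and square grids satisfy this with an absolute $\nu$. Large bounded-degree expanders do not. Below, $c$ and $C$ are positive constants depending only on $\nu$, with $C$ sufficiently large.

**Assumption 3.** *$P\ge Ch^3\ln\big(2P(1+B)\big)$ and $M\ge Ch$.*

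**Theorem I.** *Let Assumptions 2 and 3 hold.*

*(i) If the schedule is unimodal, then $\mathrm{Err}(b)\ge c/h$.*

*(ii) For any schedule, if also $M\ge Ch^2$, then $\mathrm{Err}(b)\ge c/h^{5/2}$.*

*Proof.* See Appendix C.

**Remark.** For nondecreasing schedules, part (i) holds even if we require only that each $\Pi_t$ be $(\varphi_1+\dots+\varphi_t)$-zCDP. Correlating the noise over time or saving budget for later therefore does not avoid the bound. This is also proved in Appendix C.

### 4.3. Convergence Properties

**Lemma IV.** *Suppose that, conditionally on the past, the output $(\mathbf x,\mathbf g)$ of $\mathrm{STEP}(\mathbf y)$ satisfies*
$$
\mathbb Ef(\mathbf x)\le f(\mathbf u)+\langle\mathbb E\mathbf g,\mathbf y-\mathbf u\rangle-\eta\,\mathbb E\|\mathbf g\|^2+\varepsilon\quad\text{for all }\mathbf u, \tag{6}
$$
*where $\varepsilon\ge0$. Then Algorithm 1 has expected error at most $1/(\eta S^2)+S\varepsilon+2/\beta$.*

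*Proof.* Let $A_j=\eta j(j+1)/2$ and
$$
V_j=A_j\big(f(\mathbf x_j)-f(\mathbf w^*)\big)+\tfrac12\|\mathbf q_j-\mathbf w^*\|^2 .
$$
Add (6) at $\mathbf u=\mathbf x_{j-1}$ with weight $A_{j-1}$ and at $\mathbf u=\mathbf w^*$ with weight $\eta j$. The inner products sum to $\eta j\langle\mathbb E\mathbf g_j,\mathbf q_{j-1}-\mathbf w^*\rangle$, which cancels the cross term of $\frac12\|\mathbf q_j-\mathbf w^*\|^2$. Since $(\eta j)^2/2\le\eta A_j$, we obtain $\mathbb EV_j\le\mathbb EV_{j-1}+A_j\varepsilon$. Sum over $j$, use $V_0\le1/2$, divide by $A_S$, and apply (2). ∎

**Theorem II.** *For every connected graph, every schedule, and all $P$ and $M$, we have $\mathrm{Err}(b)\le150/h$. Every client can compute the output.*

*Proof.* If $h\le8$, output $\mathbf 0$, which has error at most 1. Otherwise put $m=h-1\ge8$, and give each block the weight $\min\{b(\text{block}),m\}$.

The total weight is at least $m^2$. This is clear if $m$ blocks have budget at least $m$. If fewer do, deleting them leaves more than $m^2$ by Definition II.

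Discard the last two blocks. Of the rest, keep the odd-numbered or the even-numbered blocks, whichever weigh more. The kept weight is at least $(m^2-2m)/2$. Group the kept blocks in time order, closing a group as soon as its weight reaches $m$. Each group weighs less than $2m$ and the remainder less than $m$, so there are more than $(m-4)/4\ge m/8$ groups. Use the first $S=\lceil m/8\rceil\le m/4$.

Take $\beta=m$. During group $j$, apply Lemma I to the gradients $\nabla f_{k,i}(\mathbf y_j)$. This gives an unbiased estimate $\mathbf g$ of $\nabla f(\mathbf y_j)$ with mean squared error at most $8/m$. Clients also forward everything they receive, which costs no privacy. A full block follows each group before the next begins, so all clients learn $\mathbf g$ in time.

Set $\mathbf x=\mathbf y_j-\mathbf g/m$. Smoothness gives
$$
\mathbb Ef(\mathbf x)\le f(\mathbf y_j)-\frac{\|\nabla f(\mathbf y_j)\|^2}{m}+\frac{\mathbb E\|\mathbf g\|^2}{2m}
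\le f(\mathbf y_j)-\frac{\mathbb E\|\mathbf g\|^2}{2m}+\frac8{m^2}.
$$
By convexity, (6) holds with $\eta=1/(2m)$ and $\varepsilon=8/m^2$. Lemma IV bounds the error by $(128+2+2)/m\le150/h$. ∎

### 4.4. Privacy Accuracy Trade-off

**Corollary I.** *Under Assumptions 2 and 3, a unimodal schedule $b$ has $c/h\le\mathrm{Err}(b)\le150/h$. Every permutation $b'$ of it satisfies $\mathrm{Err}(b')\le(300/c)\,\mathrm{Err}(b)$.*

*Proof.* The first claim combines Theorems I and II. Let $h'$ be the index of $b'$. Deleting the $\min\{h'D,T\}$ largest budgets leaves at most $h'^2$. In $b$ these can be chosen consecutive, so $h'+1$ blocks cover them. Hence $h\le h'+1\le2h'$, and Theorem II gives $\mathrm{Err}(b')\le300/h$. ∎

**Corollary II.** *Let $b_1>0$ and $b_{n+1}=b_n/\tau$ with $0<\tau<1$. Under Assumptions 2 and 3, $\mathrm{Err}(b)$ equals (1) up to factors depending only on $\nu$.*

*Proof.* See Appendix D.

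Under these assumptions, a sufficiently small error $\alpha$ requires
$$
B\ge\theta^{-2}\big(e^{\Omega(\theta/\alpha)}-e\big).
$$
For fixed $\tau$, this is exponential in $D/\alpha$. By Theorem II, a uniform schedule reaches error $\alpha$ with $B=O(\alpha^{-2})$ and $T=O(D/\alpha)$.

For example, fix the graph and $\tau$, set $\sum_n\varphi_n=1$, and let $P=M\to\infty$. The geometric schedule has $h=O(\ln M)$, so Assumption 3 holds. Every protocol that follows it has worst-case error $\Omega(1/\ln M)$, whatever the value of $T$. A uniform schedule with the same total privacy attains $O(1/\sqrt M)$.

**Remark.** The lower bounds apply to any model in $\mathcal W$ computed from the messages of zCDP-NFL. The upper bounds use proximal evaluations and do not confirm the rate stated for that subgradient method. The proof of [1, Theorem IV] invokes both vanishing step sizes and summable reciprocal step sizes, which cannot hold together.

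## 5. An Interleaved Schedule

On the complete graph, $h$ does not depend on the order of the budgets. The optimal error does.

**Theorem III.** *Let the graph be complete and let $s\ge64$ be an integer. Let $b$ consist of $s$ periods, each formed by one round of normalized budget $s^{3/2}$ followed by $s$ rounds of normalized budget 1. Then $h=s$ and, for all $P$ and $M$,*
$$
\mathrm{Err}(b)\le43\,s^{-5/4}.
$$
*Under Assumption 3, every unimodal rearrangement of $b$ has optimal error $\Theta(1/s)$.*

*Proof.* See Appendix E.

The first round of a period measures one gradient accurately. The other rounds measure only how nearby gradients differ from it, and these differences have small sensitivity. Sorting the schedule removes this use of the small budgets, and Theorem I shows that no other method can recover the gain.

## 6. Conclusions and Future Directions

Under Assumptions 1–3, the index $h$ determines the optimal error of every unimodal schedule. A geometric schedule of fixed ratio is exponentially more expensive than a uniform one, and sorting a schedule can increase its optimal error polynomially.

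Two questions remain open. First, the best exponent of $h$ attainable by an arbitrary schedule lies between $5/4$ and $5/2$ in the regime of Theorem I(ii), and we have not determined it. Second, our hard losses have very many affine pieces, so narrower classes such as least absolute deviation may admit smaller errors.

## Appendix A. Proof of Lemma II

Write $p_{-j}$ for all tables except $p_j$. Compare the transcript with the one generated when all losses are zero. Group privacy and composition give
$$
\mathsf I(p_j;\Pi_T,p_{-j})=\mathsf I(p_j;\Pi_T\mid p_{-j})\le KM^2\sum_n\varphi_n=PB. \tag{7}
$$

We track two properties of a pointer at time $t$.

- It is *$\delta$-uniform* if the conditional law of $z_j$ given $(\Pi_t,p_{-j})$ has expected total variation distance at most $\delta$ from uniform.
- It is *$\epsilon$-hidden* if every list of at most $\sqrt{N_j}$ indices computed from $(\Pi_t,p_{-j})$ contains $z_j$ with probability at most $\epsilon$. By averaging, this also covers lists that use fresh randomness.

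**Step 1.** *If $z_j$ is $\delta$-uniform at the time $t$ just before $I_j$, it is $(\delta+2N^{-1/16})$-hidden at the end of $I_j$.*

Let $\pi$ be its conditional law at time $t$, and let $\mathcal A$ be the event $\pi(z_j)\le N_j^{-3/4}$. Fewer than $N_j^{3/4}$ indices have larger mass, so $\mathbb P(\mathcal A^c)\le\delta+N_j^{-1/4}$.

Let $\mathbb P$ be the law of the tables and the messages up to the end of $I_j$. Define $\mathbb P'$ in the same way, except that during $I_j$ the clients replace the records affected by $p_j$ with zero losses. By group privacy, composition and (3),
$$
\mathsf R_2(\mathbb P\|\mathbb P')\le2Kr_j^2\sum_{n\in I_j}\varphi_n\le\tfrac18\ln N_j .
$$
Under $\mathbb P'$, the messages of $I_j$ are independent of $p_j$ given $(\Pi_t,p_{-j})$. Any admissible list $\Lambda$ therefore has
$$
\mathbb P'(\mathcal A,\ z_j\in\Lambda)\le N_j^{1/2}N_j^{-3/4}=N_j^{-1/4}.
$$
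The Cauchy–Schwarz inequality gives
$$
\mathbb P(\mathcal A,\ z_j\in\Lambda)\le\big(e^{\mathsf R_2(\mathbb P\|\mathbb P')}N_j^{-1/4}\big)^{1/2}\le N_j^{-1/16}.
$$
Adding $\mathbb P(\mathcal A^c)$ proves the claim.

**Step 2.** *If $z_{j-1}$ is $\epsilon$-hidden at the time $t$ just before $J_j$, then $z_j$ is $(\epsilon+\sqrt{PB}\,N^{-1/4})$-uniform at the end of $J_j$.*

Let $U$ consist of the messages sent by each client $k$ in rounds $t+i$ with
$$
1\le i\le\min\{|J_j|,\operatorname{dist}(k,\mathcal X_{j-1})\}.
$$
Distances to $\mathcal X_{j-1}$ differ by at most one between neighbors, so the view behind each such message lies in $(\Pi_t,U)$. The set $U$ contains no message of $\mathcal X_{j-1}$. Since $|J_j|\le d$, it contains every message that $\mathcal X_j$ sends during $J_j$.

Let $H$ consist of $\Pi_t$, $U$, and all tables except $p_{j-1}$ and $p_j$. It has three properties.

1. It can be generated from $(\Pi_t,p_{-(j-1)})$ and fresh randomness.
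2. The tables $p_{j-1}$ and $p_j$ are independent given $H$. Indeed, the likelihood of $(\Pi_t,U)$ is a product of factors that each involve one client's data, and no client's data depend on both tables.
3. By (7), $\mathsf I(p_j;H)\le PB$.

Put $\pi(u)=\mathbb P(z_{j-1}=u\mid H)$. Let $\delta(u)$ be the total variation distance from uniform of the law of $p_j(u)$ given $H$. The entries of $p_j$ are independent, so Pinsker's inequality and property 3 give
$$
\mathbb E\sum_u\delta(u)^2\le\frac12\sum_u\mathsf I(p_j(u);H)\le\frac{PB}2 .
$$
The indices with $\pi(u)>N_{j-1}^{-1/2}$ form an admissible list. By property 1, their expected total mass is at most $\epsilon$. Applying Cauchy–Schwarz to the other indices yields
$$
\mathbb E\,\delta(z_{j-1})=\mathbb E\sum_u\pi(u)\delta(u)\le\epsilon+\Big(N_{j-1}^{-1/2}\,\mathbb E\sum_u\delta(u)^2\Big)^{1/2}\le\epsilon+\sqrt{PB}\,N^{-1/4}.
$$

The pair $(H,p_{j-1})$ determines $z_{j-1}$. By property 2, the law of $z_j$ given this pair is at distance $\delta(z_{j-1})$ from uniform. The remaining messages of $J_j$ come from clients outside $\mathcal X_j$. They are generated from $(H,p_{j-1})$ and fresh randomness, so revealing them leaves this law unchanged. This proves the claim.

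At time zero, $z_0$ is 0-uniform. Applying the two steps alternately gives (4). ∎

## Appendix B. Proof of Lemma III

(a) Take $\mathbf w_j=\gamma_j\mathbf e_j(z_j)$. This point lies in $\mathcal W$ because $\sum_j\gamma_j^2\le1$. It has $a_j(\mathbf w,z_j)=1$ and $|a_j(\mathbf w,u)|\le\mu_j$ for $u\ne z_j$. Hence $\psi_0=0$. In $\psi_j$, the difference $a_{j-1}-a_j$ is zero for $u=z_{j-1}$ and at most $\mu_{j-1}+\mu_j$ for every other $u$.

(b) The function $\psi_0$ is 2-Lipschitz. For $j\ge1$, $\psi_j$ involves only parts $j-1$ and $j$, and its squared Lipschitz constant is at most $\gamma_{j-1}^{-2}+\gamma_j^{-2}\le8L$. Squared Lipschitz constants add for functions of disjoint coordinates. This gives $4+8\le16$ for $\psi_0+\psi_{L+1}$. For each parity sum it gives at most
$$
\sum_{j=0}^L\gamma_j^{-2}=8+4L(L-1)\le4L^2 .
$$

(c) If $|\Lambda(\mathbf w)|=n$, then
$$
\frac n4\le\Big\|\sum_{u\in\Lambda(\mathbf w)}\mathbf e_{L+1}(u)\Big\|\le\sqrt{n+n^2/32},
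$$
so $n\le32$. Choosing $u=z_{j-1}$ in each maximum and telescoping gives
$$
\sum_j\psi_j(\mathbf w)\ge1-a_{L+1}(\mathbf w,z_{L+1})-\frac2{32}-\frac{2L}{16L}.
$$
If $z_{L+1}\notin\Lambda(\mathbf w)$, this is at least $5/16$. ∎

## Appendix C. Proof of Theorem I

Put $q=\lceil1/\nu\rceil$. Any $D$ consecutive rounds split into $q$ intervals of length at most $d=\operatorname{dist}(\mathcal X_0,\mathcal X_1)$. Let $L$ be the least odd integer with
$$
L\ge h\max\{2q,\ 64/c_1\}.
$$
Put $Y=2P(1+B)$. For large $C$, Assumption 3 gives (5), $M\ge L$, $N\ge Y^{64}$, and $(L+2)(2+\sqrt{PB})\le Y^2$. Thus (4) is at most $1/4$, and $\sqrt{N_{L+1}}\ge32$.

In each case we assign records that are nonnegative combinations of the $\psi_j$, so that $F\ge\omega\sum_j\psi_j$ for some $\omega>0$, and we verify (3). Unspecified records are zero. Lemma III(b) ensures Assumption 1, and Lemma III(a) gives $F(\mathbf w^*)=0$. By Lemmas II and III(c), $F(\hat{\mathbf w})\ge\omega/4$ with probability at least $1/2$. Averaging over the tables then gives $\mathrm{Err}(b)\ge\omega/8$.

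**(i)** Let $r=\lceil M/L\rceil$. Since $M\ge L\ge3$, we have $r\le2M/L$ and $r\le M/2$. Assign the records as follows.

- Each client of $\mathcal X_0$ has $r$ copies of $(\psi_0+\psi_{L+1})/4$ and $M-r$ copies of $\psi_{\rm even}/(2L)$.
- Each client of $\mathcal X_1$ has $M$ copies of $\psi_{\rm odd}/(2L)$.

Because $L+1$ is even, each $p_j$ affects only $\mathcal X_j$. We may take $\omega=\nu/(4L)$ and $r_0=r_{L+1}=r$.

By unimodality, the $\min\{hD,T\}$ largest budgets can be chosen to occupy a window of consecutive rounds. This window carries at least as much budget as any $h$ blocks, so at most $h^2$ lies outside it. Let $I_0$ and $I_{L+1}$ be the rounds before and after the window. Split the window into $J_1,\dots,J_{L+1}$, which is possible since $qh\le L$, and leave $I_1,\dots,I_L$ empty. For $j\in\{0,L+1\}$,
$$
(r_j/M)^2P\,b(I_j)\le4Ph^2/L^2\le c_1P/16 .
$$
Thus (3) holds, and $\mathrm{Err}(b)\ge\nu/(32L)$.

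**(ii)** For large $C$ we have $M\ge L^2$. Let $r=\lceil M/L^2\rceil\le2M/L^2$. For every $j$, give each client of $\mathcal X_j$ exactly $r$ copies of $\psi_j/\sqrt{8L}$. This uses at most $(L+3)r/2\le M$ records per client. We may take $r_j=r$ and $\omega=\nu/(\sqrt8\,L^{5/2})$.

Mark the at most $h$ blocks deleted in Definition II. Then scan the blocks in order, also marking any block that would raise the budget of the current run of unmarked blocks above $h$. Each new mark ends a separate stretch of undeleted blocks with budget above $h$, so there are at most $h$ new marks.

Split the marked blocks into at most $2qh\le L$ intervals $J_j$. Let the unmarked runs be the $I_j$, adding empty intervals as needed. Then $b(I_j)\le h$, and
$$
(r_j/M)^2P\,b(I_j)\le4Ph/L^4\le c_1P/(16L^3).
$$
Thus (3) holds, which proves (ii). ∎

**Proof of the remark after Theorem I.** For a nondecreasing schedule, place the window of part (i) at the end. Then $I_0$ is the only $I_j$ that can be nonempty, so Appendix A uses privacy only in (7) and in Step 1 for $j=0$.

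The likelihood of $\Pi_t$ factors over the clients. Hence the relative entropy caused by changing several clients' data is the sum of those caused by changing each client alone. Under the weaker requirement, changing $r$ records per client therefore costs at most $Kr^2\sum_{n\le t}\varphi_n$. This proves (7). It also gives $\mathsf I(z_0;\Pi_t\mid p_{-0})\le\frac1{16}\ln N_0$ at the end of $I_0$.

By Fano's inequality for lists, $z_0$ is then $\epsilon$-hidden with
$$
\epsilon=\frac{\frac1{16}\ln N_0+\ln2}{\frac12\ln N_0}\le\frac14 .
$$
The final list contains $z_{L+1}$ with probability at most $1/4+1/4$, which is all that the proof of (i) uses. ∎

## Appendix D. Proof of Corollary II

Let $R(t)$ be the budget outside the last $t$ rounds. It vanishes for $t\ge T$. For $t\le T$, concavity of $v\mapsto1-\tau^v$ gives
$$
B\tau^t\Big(1-\frac tT\Big)\le R(t)=B\tau^t\,\frac{1-\tau^{T-t}}{1-\tau^T}\le B\tau^t .
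$$
Let $h_0$ be the least integer $m\ge1$ with $R(mD)\le m^2$. The last $mD$ rounds carry at least as much budget as any $m$ blocks and are covered by $m+1$ blocks. Hence $h_0\le h\le h_0+1$. Put
$$
y=\theta^2B,\qquad x=\min\{T/D,\ \sqrt B,\ \theta^{-1}\ln(e+y)\}.
$$

Every integer $m\ge x$ satisfies $R(mD)\le m^2$. This is immediate if $m\ge T/D$ or $m\ge\sqrt B$. In the remaining case, $Be^{-\theta m}\le\theta^{-2}\le m^2$.

If $1\le m\le x/4$, then $R(mD)\ge\frac34B(e+y)^{-1/4}$, whereas
$$
m^2\le\frac B{16}\min\Big\{1,\frac{\ln^2(e+y)}y\Big\}\le\frac B4(e+y)^{-1/4}.
$$
The last inequality is direct for $y\le1$. For $y>1$ it follows from $\ln^2(e+y)\le(e+y)^{3/4}$ and $e+y\le4y$.

Therefore $\max\{1,x/4\}\le h\le x+2$, and Corollary I gives (1). ∎

## Appendix E. Proof of Theorem III

Deleting the $s$ large budgets leaves $s^2$, and deleting fewer rounds leaves more. Thus $h=s$ for every ordering. Corollary I, with $\nu=1/3$, gives the claim about rearrangements.

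For the upper bound, take $\beta=s^{5/4}$ and $\lambda=8\beta/\sqrt s\le\beta$. One period implements $\mathrm{STEP}(\mathbf y)$ as follows.

In its first round, Lemma I gives $\hat{\mathbf g}=\nabla f(\mathbf y)+\boldsymbol\xi$, where $\mathbb E\boldsymbol\xi=\mathbf0$ and $\mathbb E\|\boldsymbol\xi\|^2=\sigma^2=8s^{-3/2}$. Set $\mathbf m_0=\mathbf0$. For $i=1,\dots,s$, compute
$$
\mathbf v_i=-\frac{\mathbf m_{i-1}}{\lambda(s+i-1)},\qquad
\mathbf d_i=\nabla f(\mathbf y+\mathbf v_i)-\nabla f(\mathbf y)+\boldsymbol\zeta_i,\qquad
\mathbf m_i=\mathbf m_{i-1}+\hat{\mathbf g}+\mathbf d_i .
$$
The vector $\mathbf d_i$ is obtained from Lemma I in one round of budget 1. Each record's gradient difference has norm at most $\beta\|\mathbf v_i\|$, a bound known to all clients. Given the past, $\boldsymbol\zeta_i$ therefore has mean zero and mean square $2\beta^2\|\mathbf v_i\|^2$.

Write $\operatorname{av}$ for the average over $i\in[s]$. The step returns
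$$
\mathbf x=\mathbf y+\operatorname{av}\mathbf v_i,\qquad\mathbf g=\mathbf m_s/s .
$$
Put $V=\mathbb E\operatorname{av}\|\mathbf v_i\|^2$, so that $\mathbb E\operatorname{av}\|\mathbf d_i\|^2\le3\beta^2V$.

Let $\mathbf r_i=\hat{\mathbf g}+\mathbf d_i+\lambda\mathbf v_i$. Then $\mathbf m_i=\mathbf r_i-\lambda(s+i)\mathbf v_i$, and expanding the square gives
$$
\langle\hat{\mathbf g}+\mathbf d_i,\mathbf v_i\rangle+\frac\lambda2\|\mathbf v_i\|^2
=\frac{\|\mathbf m_{i-1}\|^2}{2\lambda(s+i-1)}-\frac{\|\mathbf m_i\|^2}{2\lambda(s+i)}+\frac{\|\mathbf r_i\|^2}{2\lambda(s+i)}. \tag{8}
$$
Since $\hat{\mathbf g}=\mathbf g-\operatorname{av}\mathbf d_i$, we have $\|\hat{\mathbf g}\|^2\le2\|\mathbf g\|^2+2\operatorname{av}\|\mathbf d_i\|^2$. Consequently,
$$
\mathbb E\operatorname{av}\|\mathbf r_i\|^2\le6\,\mathbb E\|\mathbf g\|^2+9\,\mathbb E\operatorname{av}\|\mathbf d_i\|^2+3\lambda^2V\le6\,\mathbb E\|\mathbf g\|^2+30\beta^2V .
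$$
Average (8) over $i$. Using $s\ge64$ and $\beta^2/s=\lambda^2/64$, we obtain
$$
\mathbb E\operatorname{av}\langle\hat{\mathbf g}+\mathbf d_i,\mathbf v_i\rangle
\le-\Big(\frac14-\frac3s\Big)\frac{\mathbb E\|\mathbf g\|^2}\lambda-\Big(\frac12-\frac{15}{64}\Big)\lambda V
\le-\frac{\mathbb E\|\mathbf g\|^2}{5\lambda}-\frac{\lambda V}4 .
$$

Now $\hat{\mathbf g}+\mathbf d_i=\nabla f(\mathbf y+\mathbf v_i)+\boldsymbol\xi+\boldsymbol\zeta_i$, and $\mathbb E\langle\boldsymbol\zeta_i,\mathbf v_i\rangle=0$. The vector $\mathbf v_i$ does depend on $\boldsymbol\xi$, so for that term we use
$$
|\langle\boldsymbol\xi,\mathbf v_i\rangle|\le\|\boldsymbol\xi\|^2/\lambda+\lambda\|\mathbf v_i\|^2/4 .
$$
It follows that
$$
\mathbb E\operatorname{av}\langle\nabla f(\mathbf y+\mathbf v_i),\mathbf v_i\rangle\le-\frac{\mathbb E\|\mathbf g\|^2}{5\lambda}+\frac{\sigma^2}\lambda .
$$

By convexity, for every $\mathbf u$,
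$$
f(\mathbf x)\le f(\mathbf u)+\operatorname{av}\langle\nabla f(\mathbf y+\mathbf v_i),\ \mathbf y-\mathbf u+\mathbf v_i\rangle .
$$
Also, $\mathbb E\operatorname{av}\nabla f(\mathbf y+\mathbf v_i)=\mathbb E\mathbf g$. Hence (6) holds with $\eta=1/(5\lambda)$ and $\varepsilon=\sigma^2/\lambda$. Lemma IV with $S=s$ bounds the error by
$$
\frac{5\lambda}{s^2}+\frac{s\sigma^2}\lambda+\frac2\beta=(40+1+2)\,s^{-5/4}.\qquad∎
$$

## References

[1] F. Gauthier, C. Gratton, N. K. D. Venkategowda, S. Werner, Private networked federated learning for nonsmooth objectives, arXiv:2306.14012, 2023.

[2] M. Bun, T. Steinke, Concentrated differential privacy: simplifications, extensions, and lower bounds, TCC, 2016.

[3] T. Zhang, Q. Zhu, Dynamic differential privacy for ADMM-based distributed classification learning, IEEE Trans. Inf. Forensics Secur. 12 (2017).

[4] J. Lee, D. Kifer, Concentrated differentially private gradient descent with adaptive per-iteration privacy budget, KDD, 2018.

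[5] J. Hong, Z. Wang, J. Zhou, Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent, FAccT, 2022.

[6] Z. Zhu, Y. Huang, X. Wang, S. Ji, J. Xu, Dyn-D²P: dynamic differentially private decentralized learning with provable utility guarantee, arXiv:2505.06651, 2025.

[7] U. Biccari, Y. Song, When to spend privacy: optimal allocation in private learning, arXiv:2610.39954, 2026.

[8] R. Bassily, A. Smith, A. Thakurta, Private empirical risk minimization: efficient algorithms and tight error bounds, FOCS, 2014.

[9] A. Lowy, M. Razaviyayn, Private federated learning without a trusted server: optimal algorithms for convex losses, ICLR, 2023.

[10] C. Gao, A. Lowy, X. Zhou, S. J. Wright, Private heterogeneous federated learning without a trusted server revisited, arXiv:2407.09690, 2024.

[11] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS, 2015.

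[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for non-smooth distributed optimization in networks, NeurIPS, 2018.

[13] A. Smith, A. Thakurta, J. Upadhyay, Is interaction necessary for distributed private learning?, IEEE Symposium on Security and Privacy, 2017.

[14] M. Menart, A. Nikolov, On the gradient complexity of private optimization with private oracles, arXiv:2511.13999, 2025.

[15] Y. Dagan, V. Feldman, Interaction is necessary for distributed learning with privacy or communication constraints, STOC, 2020.

[16] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993).

[17] M. Joseph, J. Mao, A. Roth, Exponential separations in local differential privacy, SODA, 2020.

[18] G. Lan, An optimal method for stochastic composite optimization, Math. Program. 133 (2012).

[19] R. Johnson, T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NeurIPS, 2013.

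[20] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah, Faster rates of convergence to stationary points in differentially private optimization, ICML, 2023.

[21] H. Lin, J. Mairal, Z. Harchaoui, A universal catalyst for first-order optimization, NeurIPS, 2015.
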